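# Fuzzy c-Means for Persistence Diagrams Converges, and Generically to a Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy c-Means (FCM) can be run directly on persistence diagrams, but its known guarantee concerns only subsequences of iterates, gives no rate, and allows the limit to be a saddle point. In this paper we improve it in all three respects. For finite diagrams, with centres updated by the usual matching iteration, the whole sequence of centres converges at a polynomial rate from every start. For inputs in general position and all but finitely many values of the fuzzifier, the rate is geometric. If moreover each of the $n$ diagrams has at least $(n-1)/2$ points, then for almost every input and start the limit is a strict local minimum. An arbitrarily small damping removes the condition on the number of points. The main new step uses transcendence theory to show that, for almost every fuzzifier, an algebraic relation among the weights at a fixed point must also hold at equal weights.

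## 1 Introduction

Persistence diagrams summarise the topology of a dataset, and fuzzy clustering lets a dataset belong to several clusters at once. Davies, Aspinall, Wilder and Tran-Thanh (2020) combined the two by running FCM in the space of diagrams. Their main theorem states that the limit of any convergent subsequence of iterates is a local minimum or a saddle point of the cost. This leaves open whether the iterates converge, how fast they do so, and whether the limit is a minimum.

There are two obstacles. First, the cost is only piecewise smooth: the optimal matchings, and even the number of points in a centre, can change at every step. Second, a fixed point may have a singular Hessian or lie on a tie between matchings. The usual remedy is to perturb the data and appeal to transversality, but this fails where two centres coincide, and the cost may depend on the data through very few parameters.

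We vary the fuzzifier $q$ instead, which is the exponent that turns a membership $r$ into a weight $r^q$. At a fixed point the memberships are rational functions of the weights. For almost every $q$ this is so restrictive that it rules out singular Hessians for any given input, and reduces the question of ties to a finite check on unweighted means.

### 1.1 Related work

**Euclidean fuzzy clustering.** The subsequence theorem is due to Bezdek (1980), as corrected by Bezdek et al. (1987). Gröll and Jäkel (2005) treat FCM as a descent method for the reduced cost, a viewpoint we use in Appendix A. Hathaway and Bezdek (1986) prove local linear convergence when the Hessian is positive definite, Ismail and Selim (1986) give a Hessian test for optimality, and Höppner and Klawonn (2003) relate attracting fixed points to minima. Yu et al. (2004) find how the stability of the fixed point with equal centres depends on $q$. To our knowledge, nondegeneracy of the fixed points has not been proved before, even in Euclidean space.

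**Means and hard clustering of diagrams.** Turner et al. (2014) introduced the matching iteration for Fréchet means, and Davies et al. added weights. We describe means by the groupings of Munch et al. (2015). Hard clustering of diagrams stops after finitely many steps (Marchese et al., 2017; Cao et al., 2022). That argument counts partitions, so it does not extend to fuzzy memberships.

**Nonconvex optimisation.** Deducing convergence from a Łojasiewicz inequality is a standard technique (Absil et al., 2005; Attouch and Bolte, 2009). Here it has to cope with points that enter and leave the diagonal. Our proof of saddle avoidance follows the scheme of Lee et al. (2019). As in Muşat and Boumal (2026), we only need preimages of null sets to be null, and the work lies in proving this without a step size.

**Transcendence.** We rely on the Schanuel property for generic powers of Bays, Kirby and Wilkie (2010), which rests on a theorem of Ax. Améndola and Rodriguez (2026) use Ax's theorem for a related purpose, the finiteness of the number of modes of a Gaussian mixture.

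### 1.2 Our contributions

1. We prove convergence of the whole sequence of centres, with a rate, for every fuzzifier (Theorem 1).

2. For every input, we show that interior fixed points are nondegenerate for all but finitely many fuzzifiers. In general position this gives geometric convergence from every start (Theorem 2).

3. We show that random starts avoid strict saddles (Theorem 3). Generically, this removes the saddle points from the theorem of Davies et al. (Corollary 4).

## 2 Topological preliminaries

A persistence diagram records the birth and death of each topological feature as a point in the plane. We use the rotated coordinates $a=(\text{birth}+\text{death})/\sqrt2$ and $b=(\text{death}-\text{birth})/\sqrt2$, so that $b$ is the distance to the diagonal. The space $\mathscr D_{L^2}$ consists of the countable multisets $\mathbb D$ of points with $b>0$ such that $\|\mathbb D\|^2=\sum_{x\in\mathbb D}b(x)^2<\infty$.

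A *matching* $\sigma$ between $\mathbb M$ and $\mathbb D$ is a partial bijection, with repeated points treated as distinct. A matched pair costs $\|y-x\|^2$ and an unmatched point costs $b^2$. The total cost is
$$\|\mathbb M\|^2+\|\mathbb D\|^2-\sum_{(y,x)\in\sigma}\Big(2b(y)b(x)-(a(y)-a(x))^2\Big).\tag{1}$$
We call the last sum the *gain* of $\sigma$. The least cost is $W_2(\mathbb M,\mathbb D)^2$, and it is attained (Turner et al., 2014).

Fix a number of clusters $c\ge2$. An *input* is a list of diagrams $\mathbb D_1,\dots,\mathbb D_n$, at least $c$ of them distinct, where $\mathbb D_j$ has $m_j<\infty$ points. Finiteness holds for diagrams of finite point clouds, and the proof of Davies et al. also uses it. Let $K=[-L,L]\times[0,L]$ contain all input points.

A *grouping* $G$ is a partition of the input points into groups, each containing at most one point from each diagram. There are finitely many groupings. We write $j\in g$ if the group $g$ contains a point $x_{gj}$ of $\mathbb D_j$. For $Y=(y_g)\in(\mathbb R^2)^G$ put
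$$Q_j^G(Y)=\sum_{g:\,j\in g}\|y_g-x_{gj}\|^2+\sum_{g:\,j\notin g}b(y_g)^2.\tag{2}$$
If all $b(y_g)\ge0$, let $[Y]$ be the diagram formed by the off-diagonal $y_g$. The map $Y\mapsto[Y]$ is 1-Lipschitz, and $W_2([Y],\mathbb D_j)^2\le Q_j^G(Y)$. We call $y_g\leftrightarrow x_{gj}$ the *matching given by $G$*.

For nonzero weights $w\in[0,\infty)^n$, write $|w|=\sum_jw_j$ and $w(g)=\sum_{j\in g}w_j$. Let $Y^G(w)$ have coordinates
$$a_g(w)=\frac{\sum_{j\in g}w_ja(x_{gj})}{w(g)},\qquad b_g(w)=\frac{\sum_{j\in g}w_jb(x_{gj})}{|w|},\tag{3}$$
with $a_g(w)=0$ if $w(g)=0$. Put $\mu_G(w)=[Y^G(w)]$ and $V_G(w)=\min_Y\sum_jw_jQ_j^G(Y)$. Completing the square gives
$$\sum_jw_jQ_j^G(Y)-V_G(w)=\sum_g\Big(w(g)\big(a(y_g)-a_g(w)\big)^2+|w|\big(b(y_g)-b_g(w)\big)^2\Big).\tag{4}$$
In particular, every minimiser $Y$ satisfies $[Y]=\mu_G(w)$.

## 3 Algorithmic design

### 3.1 Updating memberships and centres

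A membership matrix $R=(r_{jk})$ is an $n\times c$ matrix whose rows are probability vectors. Given a fuzzifier $q>1$ and centres $\mathbb M=(\mathbb M_1,\dots,\mathbb M_c)$, put $w_{jk}=r_{jk}^q$, $w_k=(w_{jk})_j$ and $s_{jk}=W_2(\mathbb M_k,\mathbb D_j)^2$. The cost is
$$J(R,\mathbb M)=\sum_{j,k}w_{jk}s_{jk}.$$
It is minimised over $R$ by
$$\hat r_{jk}=\Big(\sum_l(s_{jk}/s_{jl})^{1/(q-1)}\Big)^{-1}.\tag{5}$$
If some $s_{jk}$ vanishes, row $j$ may be any probability vector supported on the zeros. In all cases $\hat r_{jk}^{\,q-1}s_{jk}$ is independent of $k$.

Davies et al. take $q=2$. They print (5) with unsquared distances, but their proof uses that the update minimises $J$, so we read their rule as (5).

The centres are updated to weighted Fréchet means:
$$\mathbb M_k\in\arg\min F_{w_k},\qquad F_w(\mathbb P)=\sum_jw_jW_2(\mathbb P,\mathbb D_j)^2.\tag{6}$$

### 3.2 Computing the centres

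In practice (6) is replaced by the following loop. Given a diagram $\mathbb P$, choose an optimal matching to each $\mathbb D_j$. The partners of each point of $\mathbb P$, if it has any, form a group, and each unmatched input point forms a group by itself. We say that the resulting grouping $G$ is *optimal at* $\mathbb P$. A *pass* replaces $\mathbb P$ by $\mu_G(w)$, and the loop stops when a pass changes nothing.

We call $\mathbb P$ *stationary* for $w$, with *witness* $(G,Y)$, if $Y\in K^G$ minimises $\sum_jw_jQ_j^G$ over $(\mathbb R^2)^G$, $[Y]=\mathbb P$, and $Q_j^G(Y)=W_2(\mathbb P,\mathbb D_j)^2$ for all $j$. By Lemma 7, Fréchet means and outputs of the loop are stationary.

A *run* starts from a membership matrix $R^0$ with positive entries. It computes $\mathbb M^t$ from $R^t$, computes $\hat R^t$ from $\mathbb M^t$ by (5), and sets
$$R^{t+1}=(1-\eta)R^t+\eta\hat R^t,\qquad 0<\eta\le1.$$
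The algorithm of Davies et al. is the undamped case $\eta=1$.

In an *exact run*, $\mathbb M_k^t$ solves (6). In an *iterative run* it is the output of the loop. The first loop starts anywhere, and each later loop starts from the centre and grouping at which the previous one stopped. All other ties are broken arbitrarily. In both cases we write $(G_k^t,Y_k^t)$ for the witness given by Lemma 7.

### 3.3 Convergence guarantees

A *fixed point* is a pair $(R,\mathbb M)$ such that $R$ minimises $J(\cdot,\mathbb M)$ and each $\mathbb M_k$ is stationary for $w_k\neq0$. Theorem 1 is proven in Appendix A.

**Theorem 1.** *Consider any input, any $q>1$ and any run with $\eta=1$. Every accumulation point of the run is a fixed point, and there is $\alpha>0$ such that the following hold.*

*(i) In an iterative run every centre converges, and $W_2(\mathbb M_k^t,\mathbb M_k^*)=O(t^{-\alpha})$. In an exact run the same holds for the $k$-th centre, unless some accumulation point of $(w_k^t)$ has more than one Fréchet mean.*

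*(ii) In either kind of run, row $j$ of $R^t$ converges at rate $O(t^{-\alpha})$, unless $\mathbb D_j$ is an accumulation point of two or more of the $c$ centre sequences.*

The two exceptions are the situations in which (6) and (5) may fail to determine their output.

A fixed point is *interior* if no centre equals an input diagram. In that case $R$ has positive entries, and for witnessing groupings $\mathbf G=(G_1,\dots,G_c)$ it is a critical point of the analytic function
$$h_{\mathbf G}(R)=\sum_kV_{G_k}(w_k)$$
on the manifold $\mathcal R$ of positive membership matrices (Lemma 12). The fixed point is *nondegenerate* if the Hessian of $h_{\mathbf G}$ at $R$ is invertible for every witness.

An interior fixed point is *regular* if the optimal matching between each centre and each input diagram is unique. These matchings then determine the witness, since all $y_g$ are off the diagonal. A *strict saddle* is a regular fixed point whose Hessian has a negative eigenvalue.

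Let $\beta_j=\sum_{x\in\mathbb D_j}b(x)$ and $\mathbf 1=(1,\dots,1)$. The input is in *general position* if:

- **(G1)** no $\beta_j$ is the average of a nonempty collection of the other $\beta_i$;
- **(G2)** for all $G$ and $j$, the matching given by $G$ between $Y^G(\mathbf 1)$ and $\mathbb D_j$ differs in cost from every other matching;
- **(G3)** distinct groupings have distinct values $V_G(\mathbf 1)$.

These finitely many conditions involve only unweighted means, and do not depend on $q$ or $c$. Theorem 2 is proven in Appendix B.

**Theorem 2.** *For every input there is a finite set $\mathcal E\subset(1,\infty)$ such that the following hold for $q\notin\mathcal E$.*

*(i) Every interior fixed point is nondegenerate.*

*(ii) Suppose that $n>c$ and the input is in general position. Then there are finitely many fixed points. Each is regular, and is either a strict saddle or a strict local minimum of $J$, with centres ranging over all of $\mathscr D_{L^2}$. In every run, exact or iterative and with any $\eta$, the groupings are eventually constant and $(R^t,\mathbb M^t)$ converges geometrically to a fixed point.*

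The gradients $\nabla Q_j^G(Y^G(\mathbf 1))$, $j=1,\dots,n$, sum to zero. We call the input *affinely independent* if for every $G$ they span a space of dimension $n-1$. The last two results are proven in Appendix C.

**Theorem 3.** *Let $q>1$ and $n>c$, and let the input diagrams be distinct. Suppose that $\eta=1$ and the input is affinely independent, or that $\eta\in(0,1)$ lies outside a finite set depending on the input and $q$. Then for almost every $R^0$, no run from $R^0$ converges to a strict saddle.*

**Corollary 4.** *Let $n>c$ and fix sizes $m_j\ge(n-1)/2$. For every input outside the zero set of a nonzero polynomial, all but finitely many $q$, and almost every $R^0$, every run with $\eta=1$ converges geometrically to a strict local minimum of $J$. For arbitrary sizes $m_j\geq1$, the same holds with $\eta=1$ replaced by all but finitely many $\eta\in(0,1)$.*

## 4 Examples

**An exceptional fuzzifier.** The set $\mathcal E$ cannot be dropped from Theorem 2(i). Take $q=c=2$ and the four one-point diagrams $\{z+e\}$, where $e\in\{\pm e_1,\pm e_2\}$ and $b(z)=10$. Consider centres $\{z\pm u\}$ with $\|u\|<1$, and put $\nu=1+\|u\|^2$. The memberships of the first centre are $r_e=\frac12+\langle e,u\rangle/\nu$, so
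$$\sum_er_e^2=1+\frac{2(\nu-1)}{\nu^2},\qquad\sum_er_e^2\,e=\frac{2u}{\nu}.$$
The weighted mean is $z+u$ whenever $\nu^2=2$, and the second centre is symmetric. This gives a circle of interior fixed points, all of which are therefore degenerate.

**Euclidean data.** The proofs also apply to points $x_j\in\mathbb R^d$, with a single grouping and $Q_j(y)=\|y-x_j\|^2$. Conditions (G2) and (G3) disappear, (G1) is read with $\beta_j=x_j$, and affine independence has its usual meaning.

## 5 Conclusion

We have replaced the subsequence guarantee for FCM on persistence diagrams by convergence with a rate, and shown that the limit is generically a strict local minimum. Two questions remain open. Theorems 1 and 3 hold at $q=2$, and Theorem 2 holds at every other $q$ close enough to 2, but we have not shown that $2\notin\mathcal E$ for almost every input. We also do not know whether damping is needed in Corollary 4 when the diagrams have few points.

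## A Convergence of the whole sequence

We use the following inequality of Kurdyka (1998). It applies to the real field with all power functions, which is o-minimal and polynomially bounded (Miller, 1994).

**Theorem 5 (Łojasiewicz inequality).** *Let $f:\mathbb R^d\to\mathbb R$ be $C^1$ and definable in a polynomially bounded o-minimal expansion of the real field. Let $B$ be bounded and $v\in\mathbb R$. There are $C,\epsilon>0$ and $\theta\in(\frac12,1)$ such that $(f-v)^\theta\le C\|\nabla f\|$ on $B\cap\{v<f<v+\epsilon\}$.*

We first convert a decrease in cost into a bound on distance. A group of small weight can move far at little cost, but only while it is close to the diagonal. Below, $C$ denotes a constant that may change from line to line.

**Lemma 6.** *Let $Y\in K^G$, and write the quantity in (4) as $\varepsilon|w|$. Then $W_2([Y],\mu_G(w))\le C\varepsilon^{1/3}$, where $C$ depends only on the input. If $Y$ minimises $\sum_jw_j'Q_j^G$ for some $w'\geq0$, then*
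$$W_2([Y],\mu_G(w))\le C\big(\|w-w'\|/|w|\big)^{1/3}.\tag{7}$$

*Proof.* The number $\varepsilon$ is bounded, and $|b(y_g)-b_g(w)|\le\varepsilon^{1/2}$ for all $g$. If $w(g)>\varepsilon^{1/3}|w|$, then $|a(y_g)-a_g(w)|\le\varepsilon^{1/3}$, and we match the two points indexed by $g$. Otherwise $b_g(w)\le L\varepsilon^{1/3}$ by (3), and we leave both unmatched. Either way the group costs $O(\varepsilon^{2/3})$.

For (7), minimality of $Y$ gives
$$\varepsilon|w|\le\sum_j(w_j-w'_j)\big(Q_j^G(Y)-Q_j^G(Y^G(w))\big)\le C\|w-w'\|.\qquad\square$$

**Lemma 7.** *Let $G$ be optimal at $\mathbb P$, and put $\mathbb P'=\mu_G(w)$ and $d=F_w(\mathbb P)-V_G(w)$. Then $0\le d\le F_w(\mathbb P)-F_w(\mathbb P')$. If $d=0$, then $\mathbb P=\mathbb P'$ is stationary with a witness $(G,Y)$. If $\mathbb P\subset K$, then*
$$W_2(\mathbb P,\mathbb P')\le(d/|w|)^{1/2}+C(d/|w|)^{1/3}.\tag{8}$$
*Fréchet means exist and are stationary, and the loop reaches a stationary diagram after a number of passes bounded in terms of the input.*

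*Proof.* Let $y_g$ be the point of $\mathbb P$ whose partners form $g$. If $g$ consists of an unmatched input point, let $y_g$ be its projection to the diagonal. Let $E$ be the points of $\mathbb P$ with no partner. Then $W_2(\mathbb P,\mathbb D_j)^2=Q_j^G(Y)+\|E\|^2$ for all $j$, so $d$ is the quantity in (4) plus $|w|\|E\|^2$. Also $F_w(\mathbb P')\le V_G(w)$. This proves the first two claims, and (8) follows from Lemma 6 and $W_2(\mathbb P,[Y])\le\|E\|$.

Hence the best of the finitely many diagrams $\mu_G(w)$ is a Fréchet mean, and every Fréchet mean has $d=0$. A pass that changes the diagram strictly lowers $F_w$, so no two such passes use the same grouping. A pass that changes nothing has $d=0$. $\square$

It follows that both kinds of run satisfy, with $w=w_k^{t+1}$,
$$V_{G_k^{t+1}}(w)=F_w(\mathbb M_k^{t+1})\le V_{G_k^t}(w)\le F_w(\mathbb M_k^t).\tag{9}$$
All centres lie in the compact set $\bigcup_G\{[Y]:Y\in K^G\}$.

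**Lemma 8.** *In any run, with any $\eta$, the sums $|w_k^t|$ are bounded away from zero, and the difference between the two ends of (9) tends to zero. Every accumulation point of $(R^t,\mathbb M^t,\mathbf G^t,Y^t)$ is a fixed point together with witnesses.*

*Proof.* Let $2\rho$ be the least distance between distinct input diagrams, and fix $k$. Each of the other $c-1$ centres is closer than $\rho$ to at most one of the distinct input diagrams. So some $j$ has $s_{jl}\ge\rho^2$ for all $l\ne k$. As $s_{jk}$ is bounded, (5) bounds $\hat r_{jk}$ from below, which gives the first claim.

By convexity in $R$,
$$J(R^t,\mathbb M^t)-J(R^{t+1},\mathbb M^t)\ge\eta\big(J(R^t,\mathbb M^t)-\min_RJ(R,\mathbb M^t)\big).$$
By (9), the update of each centre also does not increase $J$. Since $J\ge0$, all these decreases tend to zero. Finally, the conditions defining a witness pass to limits. $\square$

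**Lemma 9.** *For any run with $\eta=1$ there is $\alpha_0>0$ such that, for all $j$ and $k$,*
$$\sum_{u\ge t}\sqrt{s_{jk}^u}\;\big|w_{jk}^{u+1}-w_{jk}^u\big|=O(t^{-\alpha_0}).$$

*Proof.* Put $f_{\mathbf G}(Y)=\min_R\sum_{j,k}r_{jk}^qQ_j^{G_k}(Y_k)$, which is definable with power functions. A minimising row is unique unless it is supported where $Q_j^{G_k}(Y_k)=0$, and there $\nabla Q_j^{G_k}(Y_k)=0$. So all minimisers $R$ give the same gradient in $Y$. By Danskin's envelope theorem, $f_{\mathbf G}$ is $C^1$ with this gradient.

The values $f^t=f_{\mathbf G^t}(Y^t)=J(R^{t+1},\mathbb M^t)$ decrease to a limit $v$. Put $e_t=f^t-v$ and $\delta_t=(e_t-e_{t+1})^{1/2}$. The convex quadratic $\Phi(Y)=\sum_{j,k}w_{jk}^{t+1}Q_j^{G_k^t}(Y_k)$ has Hessian at most $2nI$. With (9), this gives
$$\|\nabla f_{\mathbf G^t}(Y^t)\|^2=\|\nabla\Phi(Y^t)\|^2\le4n\big(\Phi(Y^t)-\min\Phi\big)\le4n\delta_t^2.$$

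If some $e_t$ is zero, then $\delta_t$ is eventually zero. Otherwise Theorem 5, applied to the finitely many $f_{\mathbf G}$, gives $e_t^\theta\le C\delta_t$ for large $t$. By concavity of $x^{1-\theta}$ and convexity of $x^{1-2\theta}$,
$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge\frac{1-\theta}{C}\,\delta_t,\qquad e_{t+1}^{1-2\theta}-e_t^{1-2\theta}\ge\frac{2\theta-1}{C^2}.$$
Hence $\sum_{u\ge t}\delta_u=O(e_t^{1-\theta})=O(t^{-\alpha_0})$, with $\alpha_0=(1-\theta)/(2\theta-1)$.

Now let $B(r,r')=r^q-r'^q-qr'^{q-1}(r-r')$. Since $(r_{jk}^{t+1})^{q-1}s_{jk}^t$ is independent of $k$,
$$\sum_{j,k}s_{jk}^tB(r_{jk}^t,r_{jk}^{t+1})=J(R^t,\mathbb M^t)-J(R^{t+1},\mathbb M^t)\le\delta_{t-1}^2.$$
The ratio $B(r,r')/(r^{q/2}-r'^{q/2})^2$ is scale invariant. It extends to a positive continuous function on the segment $r+r'=1$, with value $2(q-1)/q$ at the midpoint. Therefore
$$(r^q-r'^q)^2\le4(r^{q/2}-r'^{q/2})^2\le CB(r,r')\quad\text{on }[0,1]^2.$$
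Thus $\sqrt{s_{jk}^t}\,|w_{jk}^{t+1}-w_{jk}^t|\le C\delta_{t-1}$, and we sum. $\square$

*Proof of Theorem 1.* Accumulation points are fixed points by Lemma 8. If $\mathbb D_j$ is not an accumulation point of $(\mathbb M_k^t)$, then $s_{jk}^t$ is eventually bounded below. By Lemma 9, $w_{jk}^t$ then converges at rate $O(t^{-\alpha_0})$, and $r_{jk}^t$ at rate $O(t^{-\alpha_0/q})$. Rows sum to one, so (ii) follows. For (i), fix $k$.

*The steps tend to zero.* In an iterative run this follows from (8), Lemma 8 and the bound on the number of passes. In an exact run, suppose it fails. Then along a subsequence $\mathbb M_k^t\to\mathbb P$, $\mathbb M_k^{t+1}\to\mathbb P'\ne\mathbb P$ and $w_k^{t+1}\to w$. By continuity $\mathbb P'$ minimises $F_w$, and $F_w(\mathbb P)=F_w(\mathbb P')$ by Lemma 8. This is the excluded case.

*The centre converges.* A sequence in a compact metric space whose steps tend to zero has a connected set of accumulation points. Suppose this set has more than one point. It is then infinite, so it contains some $\mathbb P$ that is not an input diagram. Choose $\rho>0$ so that the ball of radius $2\rho$ about $\mathbb P$ misses every input diagram and some other accumulation point.

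Take $t_i\to\infty$ with $\mathbb M_k^{t_i}\to\mathbb P$ and $w_k^{t_i}\to\bar w$. Let $t_i'$ be the first later time at which the distance from $\mathbb P$ exceeds $\rho$. For $t_i\le t<t_i'$ we have $s_{jk}^t\ge\rho^2$ for all $j$. By Lemma 9, $w_k^t\to\bar w$ uniformly on these intervals. By (7), the centres on these intervals approach the finite set $\{\mu_G(\bar w)\}_G$ uniformly. But the steps tend to zero, so their distances from $\mathbb P$ become dense in $[0,\rho]$. This is a contradiction, so $\mathbb M_k^t$ has a limit $\mathbb M_k^*$.

*The rate.* Let $I=\{j:\mathbb D_j=\mathbb M_k^*\}$. For $j\notin I$, the weight $w_{jk}^t$ converges at rate $O(t^{-\alpha_0})$. Let $G$ occur infinitely often as $G_k^t$, and let $(\bar w,\bar Y)$ be an accumulation point of $(w_k^t,Y_k^t)$ along those times. For $j\in I$ we have $Q_j^G(\bar Y)=0$, and hence $\nabla Q_j^G(\bar Y)=0$. So $\bar Y$ minimises $\sum_jw_j'Q_j^G$ for every $w'\geq0$ that agrees with $\bar w$ outside $I$.

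Choose $w'$ to agree with $w_k^t$ on $I$. Then (7) gives $W_2(\mathbb M_k^*,\mathbb M_k^t)=O(t^{-\alpha_0/3})$ at the times when $G_k^t=G$. The finitely many such $G$ cover all large $t$. $\square$

## B Nondegeneracy of the fixed points

We use Theorem 1.3 of Bays, Kirby and Wilkie (2010), for the real exponential field and a single exponent. Here $\operatorname{td}$ is transcendence degree, and $\dim_Fz$ is the dimension of the $F$-linear span of the entries of $z$.

**Theorem 10 (Schanuel property for powers).** *Every finite set of reals lies in a countable field $\mathbb F\subset\mathbb R$, its exponential-algebraic closure, with the following property. Each real $q\notin\mathbb F$ is transcendental over $\mathbb F$, and every finite tuple $z$ of reals satisfies*
$$\operatorname{td}\big(\mathbb F(q,e^z)/\mathbb F(q)\big)\ge\dim_{\mathbb Q}z-\dim_{\mathbb Q(q)}z.$$

Fix such a field $\mathbb F$ containing the coordinates of the input points.

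**Lemma 11.** *Let $q\notin\mathbb F$, let $r_1,\dots,r_p>0$, and put $w_i=r_i^q$. Suppose every $r_i$ lies in $\mathbb F(w)$. Then $q$ is transcendental over $\mathbb F(w)$, and every polynomial over $\mathbb F$ that vanishes at $w$ also vanishes at $\mathbf 1$.*

*Proof.* The multiplicative group generated by the $r_i$ is finitely generated and torsion-free, so it has a basis $u_1,\dots,u_d$. Put $v_i=u_i^q$ and $x_i=\log u_i$. The $x_i$ are linearly independent over $\mathbb Q$. The tuples $v$ and $w$ are Laurent monomials in each other, so $u_i\in\mathbb F(r)\subset\mathbb F(w)=\mathbb F(v)$.

Following Bays et al., we take $z=(x,qx)$. Let $(\alpha_l,\alpha_l')$, $l=1,\dots,m$, be a basis of the space of pairs in $\mathbb Q^d\times\mathbb Q^d$ with $(\alpha+q\alpha')\cdot x=0$. Then $\dim_{\mathbb Q}z=2d-m$.

The $\alpha_l'$ are linearly independent, since $\alpha'=0$ forces $\alpha=0$. So some $m\times m$ minor of the vectors $\alpha_l+q\alpha_l'$ is a nonzero rational polynomial evaluated at $q$, and is therefore nonzero. This gives $\dim_{\mathbb Q(q)}z=\dim_{\mathbb Q(q)}x\le d-m$.

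By Theorem 10, the field $\mathbb F(q,u,v)=\mathbb F(q,v)$ has transcendence degree at least $d$ over $\mathbb F(q)$. Hence $q,v_1,\dots,v_d$ are algebraically independent over $\mathbb F$, which proves the first claim. A polynomial vanishing at $w$ becomes a Laurent polynomial vanishing at $v$, which must be identically zero. Setting its variables to 1 proves the second claim. $\square$

We next compute derivatives. For positive $w$, put $s_j^G(w)=Q_j^G(Y^G(w))$. Let $\Gamma$ be the matrix with columns $\nabla Q_j^G(Y^G(w))$, and let $H$ be the positive definite Hessian of $\sum_jw_jQ_j^G$. Minimality says $\Gamma w=0$. Using this identity and its derivative, we obtain
$$\nabla V_G=s^G,\qquad A_G:=-\nabla^2V_G=\Gamma^{\top}H^{-1}\Gamma\succeq0,\qquad A_G(w)\,w=0.\tag{10}$$
The functions $Y^G$, $V_G$, $s^G$ and $A_G$ are rational over $\mathbb F$, with denominators that are products of the $w(g)$ and $|w|$.

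Let $\mathcal R_{\mathbf G}\subset\mathcal R$ be the open set on which all $s_{jk}=s_j^{G_k}(w_k)$ are positive. Define $T_{\mathbf G}:\mathcal R_{\mathbf G}\to\mathcal R$ by inserting these values into (5), and put $T_{\mathbf G}^\eta=(1-\eta)\,\mathrm{id}+\eta T_{\mathbf G}$. A run satisfies $R^{t+1}=T_{\mathbf G^t}^\eta(R^t)$ whenever $R^t\in\mathcal R_{\mathbf G^t}$.

The tangent space of $\mathcal R$ consists of the matrices with zero row sums. With $U_k=\operatorname{diag}(w_{jk}/r_{jk})_j$, define on it the forms
$$P(\xi,\chi)=\sum_{j,k}\frac{s_{jk}w_{jk}}{r_{jk}^2}\,\xi_{jk}\chi_{jk},\qquad N(\xi,\chi)=\sum_k\xi_k^\top U_kA_{G_k}(w_k)U_k\chi_k,$$
where $\xi_k,\chi_k$ are columns. We identify the forms with their matrices in a rational basis. On $\mathcal R_{\mathbf G}$ we have $P\succ0$ and $N\succeq0$.

**Lemma 12.** *At an interior fixed point with witness $\mathbf G$,*
$$\nabla h_{\mathbf G}=0,\qquad\nabla^2h_{\mathbf G}=q\big((q-1)P-qN\big),\qquad DT_{\mathbf G}=\tfrac q{q-1}P^{-1}N.$$
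*Hence $DT_{\mathbf G}^\eta$ is self-adjoint and positive semidefinite for the inner product $P$. It has the eigenvalue 1 exactly when the Hessian is singular, and an eigenvalue above 1 exactly when the Hessian has a negative eigenvalue.*

*Proof.* By (10), $\partial h_{\mathbf G}/\partial r_{jk}=qr_{jk}^{q-1}s_{jk}$. At a fixed point this is independent of $k$, so the gradient vanishes on the tangent space. Differentiating again gives the Hessian.

The matrix $R'=T_{\mathbf G}(R)$ satisfies $\sum_{j,k}s_{jk}(R)(r'_{jk})^{q-1}\chi_{jk}=0$ for every tangent vector $\chi$. Differentiating at the fixed point gives $(q-1)P(DT_{\mathbf G}\xi,\chi)=qN(\xi,\chi)$. The last claims follow by diagonalising $N$ with respect to $P$. $\square$

**Lemma 13.** *For all but finitely many $q>1$, every interior fixed point is nondegenerate. If $n>c$ and the input is in general position, then for all but finitely many $q$, every fixed point is also regular and satisfies $V_G(w_k)\ne V_{G'}(w_k)$ for all $k$ and all $G\ne G'$.*

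*Proof.* First let $q\notin\mathbb F$, and take a fixed point with witnesses $(G_k,Y_k)$. Let $S$ be the set of $j$ such that $\mathbb D_j$ is not a centre. For $j\notin S$ we have $w_{jk}s_{jk}=0$ for every $k$, so $w_{jk}\nabla Q_j^{G_k}(Y_k)=0$. Hence $Y_k$ minimises $\sum_{j\in S}w_{jk}Q_j^{G_k}$.

In both parts of the lemma $S$ is nonempty. In the second part this is because (G1) makes the $n>c$ diagrams distinct. The weights $w_S=(w_{jk})_{j\in S,\,k\le c}$ are positive. By (4), every coordinate of $Y_k$ that appears in some $Q_j^{G_k}$ with $j\in S$ is given by (3), with the weights outside $S$ set to zero. So $s_{jk}\in\mathbb F(w_S)$ for $j\in S$. Since $r_{jk}^{q-1}s_{jk}$ is positive and independent of $k$,
$$r_{jk}=\frac{w_{jk}s_{jk}}{\sum_lw_{jl}s_{jl}}\in\mathbb F(w_S)\qquad(j\in S).$$
Thus Lemma 11 applies to $w_S$.

*Nondegeneracy.* At an interior fixed point, $S=\{1,\dots,n\}$ and the entries of $P$ and $N$ lie in $\mathbb F(w)$. The polynomial $\tau\mapsto\det(P-\tau N)$ is nonzero, because $P\succ0$. So it does not vanish at $q/(q-1)$, which is transcendental over $\mathbb F(w)$. By Lemma 12 the Hessian is invertible.

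*Every fixed point is interior.* Assume general position, and suppose $\mathbb M_k=\mathbb D_j$, so that $j\notin S$. Summing the $b$-coordinates of $Y_k$ gives $\sum_{i\in S}w_{ik}(\beta_i-\beta_j)=0$. By Lemma 11, $\sum_{i\in S}(\beta_i-\beta_j)=0$, contradicting (G1).

*There are no ties.* The matching given by $G_k$ between $Y^{G_k}(w_k)$ and $\mathbb D_j$ is optimal. If another matching had the same cost, clearing denominators would give a polynomial over $\mathbb F$ vanishing at $w$. By Lemma 11 it would vanish at $\mathbf 1$, where the denominators are positive, contradicting (G2). In the same way, $V_G(w_k)=V_{G'}(w_k)$ would contradict (G3).

*Finiteness.* The set of $q$ for which a claim fails lies in $\mathbb F$, so it is countable. It is also first-order definable in the real exponential field. Indeed, we quantify over $R$ and $Y$, write $r^q=\exp(q\log r)$ for $r>0$, and run through finitely many groupings and matchings. This structure is o-minimal (Wilkie, 1996), so the set is a finite union of points and intervals. Being countable, it is finite. $\square$

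A diagram near a centre may have any number of extra points close to the diagonal. The next lemma shows that they cannot lower the cost.

**Lemma 14.** *A regular fixed point $(R^*,\mathbb M^*)$ with positive definite Hessian is a strict local minimum of $J$.*

*Proof.* Let $(G_k,Y_k^*)$ be the witnesses, and let $W_2(\mathbb M_k,\mathbb M_k^*)<\epsilon$. For small $\epsilon$, an optimal matching uses every point of $\mathbb M_k^*$. Hence $\mathbb M_k=[Y_k]\sqcup E_k$ with $\|Y_k-Y_k^*\|^2+\|E_k\|^2<\epsilon^2$.

Consider a matching between $\mathbb M_k$ and $\mathbb D_j$. By (1) and Cauchy–Schwarz, the pairs involving $E_k$ gain at most $2\epsilon\|\mathbb D_j\|$. If its restriction to $Y_k$ is not the matching given by $G_k$, then by regularity and continuity that restriction gains less by a margin independent of small $\epsilon$. So an optimal matching restricts to the one given by $G_k$, which already uses every point of $\mathbb D_j$. Therefore
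$$W_2(\mathbb M_k,\mathbb D_j)^2=Q_j^{G_k}(Y_k)+\|E_k\|^2.$$
For $R$ near $R^*$ it follows that $J(R,\mathbb M)\ge h_{\mathbf G}(R)\ge h_{\mathbf G}(R^*)=J(R^*,\mathbb M^*)$. Equality forces $R=R^*$, $E_k=\emptyset$ and $Y_k=Y_k^*$. $\square$

We include the standard cone argument from stable manifold theory, because our maps need not be invertible.

**Lemma 15.** *Let $T$ be $C^1$ near a fixed point $0$ of a Euclidean space, with $DT(0)$ self-adjoint and positive semidefinite. There is an open neighbourhood $B$ of $0$ with the following properties.*

*(i) If $DT(0)$ has an eigenvalue above 1, the points whose forward orbits stay in $B$ form a null set.*

*(ii) If 1 is not an eigenvalue, every orbit that stays in $B$ tends to $0$ geometrically.*

*Proof.* Split the space into the sum $X_+$ of the eigenspaces with eigenvalue above 1 and its orthogonal complement $X_-$. Use the norm $\max(\|x_-\|,\|x_+\|)$. Let $\lambda_+>1$ bound the eigenvalues on $X_+$ from below. Choose $\epsilon>0$ with $\lambda_+-\epsilon>1+\epsilon$, and a ball $B$ on which $T-DT(0)$ is $\epsilon$-Lipschitz.

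Let $d$ and $d'$ be successive differences between two orbits that stay in $B$. If $\|d_+\|>\|d_-\|$, then
$$\|d'_+\|\ge(\lambda_+-\epsilon)\|d_+\|>(1+\epsilon)\|d_+\|\ge\|d'_-\|.$$
By induction the difference would grow without bound. So $\|d_+\|\le\|d_-\|$ at all times. The starting points of such orbits therefore lie on a Lipschitz graph over a subset of $X_-$, which proves (i).

For (ii), let $\lambda_-\in[0,1)$ bound the eigenvalues on $X_-$, and also require $\lambda_-+\epsilon<1$. Comparing an orbit with the constant orbit $0$ gives $\|x_+^t\|\le\|x_-^t\|$. Hence $\|x_-^{t+1}\|\le(\lambda_-+\epsilon)\|x_-^t\|$. $\square$

*Proof of Theorem 2.* Let $\mathcal E$ be the finite set from Lemma 13, which gives (i). For (ii), every fixed point is regular and nondegenerate. By Lemma 14 it is a strict local minimum or a strict saddle. The fixed points with a given witness $\mathbf G$ are determined by their matrices $R$, which are isolated critical points of $h_{\mathbf G}$. They form a discrete definable set, which is finite by o-minimality.

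Now take a run. Its accumulation points are interior fixed points, at which (5) is continuous, so $\hat R^t-R^t\to0$. Thus $(R^t)$ has finitely many accumulation points and its steps tend to zero. It therefore converges to some $R^*$.

If $G_k^t=G$ and $G_k^{t+1}=G'\ne G$ for infinitely many $t$, then (9) and Lemma 8 give $V_G(w_k^*)=V_{G'}(w_k^*)$. This contradicts Lemma 13. So eventually $\mathbf G^t=\mathbf G$ is constant and $R^{t+1}=T_{\mathbf G}^\eta(R^t)$. By Lemmas 12 and 15, $R^t$ converges geometrically. So do the centres, since $Y^{G_k}$ is smooth near $w_k^*$. $\square$

## C Avoidance of saddle points

Throughout this appendix the input diagrams are distinct. Let $e_i$ denote a standard basis vector, and suppose $w$ is positive with $w=e_i+O(\delta)$ as $\delta\to0$. By (2) and (3), $s_i^G(w)=O(\delta^2)$. Hence $\mu_G(w)\to\mathbb D_i$, and
$$s_i^G(w)=O(\delta^2),\qquad C^{-1}\le s_j^G(w)\le C\quad(j\ne i).\tag{11}$$
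In particular no $s_j^G$ vanishes identically. By analyticity, $\mathcal R\setminus\mathcal R_{\mathbf G}$ is null.

**Lemma 16.** *Under either hypothesis of Theorem 3, $DT_{\mathbf G}^\eta$ is invertible almost everywhere on $\mathcal R_{\mathbf G}$, for every $\mathbf G$.*

*Proof.* *Damped case.* By o-minimality, $\mathcal R_{\mathbf G}$ has finitely many components. Choose a point in each. At that point $\det DT_{\mathbf G}^\eta$ is a polynomial in $\eta$ with value 1 at $\eta=0$. Exclude the roots of these finitely many polynomials. The determinant is then a nonzero analytic function on each component, so its zero set is null.

*Undamped case.* Use the columns $r_1,\dots,r_{c-1}$ of $R$ as coordinates, so that $r_c=\mathbf 1-\sum_{k<c}r_k$. Taking powers and logarithms entrywise, put $\ell_k(\rho)=\log s^{G_k}(\rho^q)$. By (5), $T_{\mathbf G}$ is the map
$$\Lambda(R)=\big(\ell_k(r_k)-\ell_c(r_c)\big)_{k<c}$$
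followed by a diffeomorphism. Multiplied by a power of $\prod s_{jk}$, the function $\det D\Lambda$ is analytic on the connected set $\mathcal R$. So it suffices to find one point at which $D\Lambda$ is invertible.

Call a positive vector $w$ *good* for $G$ if $A_G(w)$ has rank $n-1$ and all $s_j^G(w)$ are positive. By affine independence and (10), $A_G(\mathbf 1)$ has rank $n-1$. Also $s_j^G(\mathbf 1)>0$, since otherwise $\nabla Q_j^G=0$ would be a second linear relation among the gradients. So $\mathbf 1$ is good, and by analyticity the good vectors are open and dense.

If $w=\rho^q$ is good for $G_k$, then
$$D\ell_k(\rho)=-q\operatorname{diag}(s^{G_k}(w))^{-1}A_{G_k}(w)\operatorname{diag}(\rho^{q-1}).$$
Its kernel is spanned by $\rho$. Its left kernel is spanned by the unit vector $p_k(\rho)$ in the direction of $(w_js_j^{G_k}(w))_j$.

Fix $\rho_1,\dots,\rho_{c-1}$ with $\rho_k^q$ good for $G_k$, and set $r_k=\epsilon\rho_k$ for $k<c$. Suppose $D\Lambda$ has a unit kernel vector $(\xi_k)_{k<c}$ for every small $\epsilon$. As $\ell_k$ is scale invariant,
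$$\epsilon^{-1}D\ell_k(\rho_k)\xi_k+D\ell_c(r_c)\sum_{l<c}\xi_l=0\qquad(k<c).\tag{12}$$
Let $\epsilon\to0$ along a sequence on which the kernel vectors converge. Multiplying (12) by $\epsilon$ shows that the limit has the form $(\alpha_k\rho_k)_k$, with $\alpha\ne0$. Multiplying (12) instead by $p_k(\rho_k)^\top$ removes the first term, and shows in the limit that $\alpha$ lies in the kernel of
$$\Omega=\big(p_k(\rho_k)^\top D\ell_c(\mathbf 1)\,\rho_l\big)_{k,l<c}.$$
It remains to choose the $\rho_k$ so that $\Omega$ is invertible.

Choose indices $i_k\ne j_k$ and good vectors $\rho_k^q=e_{i_k}+\delta e_{j_k}+O(\delta^2)$. As $\delta\to0$ we have $\rho_k\to e_{i_k}$, and $p_k(\rho_k)\to e_{j_k}$ by (11). So, up to nonzero row factors, $\Omega$ tends to the submatrix $(A_{j_ki_l})_{k,l}$ of $A=A_{G_c}(\mathbf 1)$.

The matrix $A$ is positive semidefinite with kernel $\mathbb R\mathbf 1$, so its proper principal submatrices are invertible. If $c\ge3$, take $i_k=k$ and let $(j_k)$ be a cyclic shift of $(1,\dots,c-1)$. If $c=2$, take any nonzero off-diagonal entry, which exists because $A\ne0$ has zero row sums. In both cases $\Omega$ is invertible for small $\delta$. $\square$

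*Proof of Theorem 3.* By Lemma 16 and the inverse function theorem, the preimage of a null set under any $T_{\mathbf G}^\eta$ is null.

By Lemmas 12 and 15, each strict saddle with witness $\mathbf G$ has an open neighbourhood in $\mathcal R_{\mathbf G}$ that traps the $T_{\mathbf G}^\eta$-orbits of only a null set of points. Countably many of these neighbourhoods cover all such saddles. Let $Z$ be the union, over all $\mathbf G$, of these null sets and of $\mathcal R\setminus\mathcal R_{\mathbf G}$. Let $Z'$ be the union of $Z$ and its preimages under all finite compositions of the maps $T_{\mathbf G}^\eta$. There are countably many compositions, so $Z'$ is null.

If $R^0\notin Z'$, then by induction every run from $R^0$ satisfies $R^t\notin Z$ and $R^{t+1}=T_{\mathbf G^t}^\eta(R^t)$ for all $t$. Suppose such a run converges to a strict saddle. Its witness $\mathbf G$ is unique, so $\mathbf G^t=\mathbf G$ for large $t$ by Lemma 8. The run is then eventually a $T_{\mathbf G}^\eta$-orbit trapped in one of the chosen neighbourhoods. Hence $R^t\in Z$ for some $t$, a contradiction. $\square$

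*Proof of Corollary 4.* By Theorems 2 and 3, it suffices to show that each condition on the input fails only within the zero set of a nonzero polynomial in the coordinates. This is clear for (G1), since no diagram is empty. To show that the other polynomials are nonzero, we may specialise the coordinates to any real values.

Set all $a$-coordinates to zero. A matching $\sigma$ between $Y^G(\mathbf 1)$ and $\mathbb D_j$ then has gain
$$\frac2n\sum_{(g,x)\in\sigma}b(x)\sum_{x'\in g}b(x').$$
This contains the monomial $b(x)^2$ for every $x\in\mathbb D_j$ exactly when $\sigma$ is the matching given by $G$, which settles (G2). Similarly,
$$V_G(\mathbf 1)=\sum_xb(x)^2-\frac1n\sum_g\Big(\sum_{x\in g}b(x)\Big)^2.$$
The cross terms of this polynomial determine $G$, which settles (G3).

For affine independence, fix $G$. It suffices to give coordinates for which $\Gamma$ has rank $n-1$ at $w=\mathbf 1$, since its minors are polynomials. A vector $\alpha$ with $\sum_j\alpha_j=0$ lies in $\ker\Gamma$ exactly when, for every $g$,
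$$\sum_{j\in g}\alpha_jb(x_{gj})=0,\qquad\sum_{j\in g}\alpha_j\big(a(x_{gj})-a_g(\mathbf 1)\big)=0.$$
Since $2m_j\ge n-1$, we can greedily assign each $j\le n-1$ to a group meeting $\mathbb D_j$, with at most two indices per group. If $g$ receives only $i$, set $x_{gi}=(0,1)$ in the coordinates $(a,b)$. If it receives $i$ and $j$, set $x_{gi}=(1,1)$ and $x_{gj}=(-1,0)$. Set all other coordinates to zero. The equations then force $\alpha_j=0$ for all $j\le n-1$, so $\alpha=0$. Hence $\ker\Gamma=\mathbb R\mathbf 1$, as required. $\square$
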